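\documentclass{article}
\usepackage{amssymb,amsmath,amsthm,booktabs}

\newtheorem{theo}{Theorem}[section]
\newtheorem{prop}[theo]{Proposition}
\newtheorem{lemm}[theo]{Lemma}
\newtheorem{coro}[theo]{Corollary}
\newtheorem{defi}{Definition}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\tth}{\tilde{\theta}}
\newcommand{\tnu}{\tilde{\nu}}
\newcommand{\hmu}{\hat{\mu}}

\title{The four rates of anytime robustness in stochastic bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A bandit policy that does not know the number of plays $n$ cannot, in general, keep its regret of order $\log n$ with probability $1-1/n$. We determine what it can guarantee instead. For every class of environments with finitely many outcomes, and for nonparametric classes under an integrability condition, there are only four possible answers: bounded regret; order $\log n$; every rate that grows faster than $\log n$, but not $\log n$ itself; and the half-logarithm $L$, which satisfies $L(L(n))=\log n$. In particular there is a gap: if the half-logarithm can be beaten, then one can come arbitrarily close to the logarithm. Which case occurs is decided by a testing problem on the optimal arms. The same four cases govern all confidence levels, and in each of them we find exactly which pairs of a regret threshold and a confidence level are attainable. For arbitrary rewards in $[0,1]$, the optimal guarantee at level $1-1/n$ is the Burnetas--Katehakis bound with $L(n)$ in place of $\log n$.
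\end{abstract}

\section{Introduction}

In a stochastic bandit problem, an agent repeatedly pulls one of $K$ arms whose reward distributions are unknown. Its regret measures what it loses by not always pulling a best arm. Two requirements are common in applications. The policy should be \emph{anytime}, because nobody knows when it will be stopped. It should also be \emph{robust}: its regret should be small with high probability, because it may be run only once.

The optimal expected regret is of order $\log n$, and anytime policies attain it \cite{LR,BK,ACF}. Audibert, Munos and Szepesv\'ari \cite{AMS} showed that, when the horizon $n$ is known, the order $\log n$ can be guaranteed with probability $1-1/n$. Salomon and Audibert \cite{SA} found that anytime policies cannot do this in general. They then asked what knowledge of the environment restores robustness, and treated finite classes, Bernoulli laws and the case of a known best mean.

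Later work has concentrated on unstructured models. Fan and Glynn \cite{FG} proved that asymptotically optimal policies have heavy regret tails, and quantified how more exploration lightens them; see \cite{PA,GSA} for nonparametric rewards. Simchi-Levi, Zheng and Zhu \cite{SZZ} showed that the best tail of an anytime policy with expected regret $O(g(n))$ is $\exp(-\Theta(g(x)))$ at level $x$. For structured classes, the theory mostly concerns expected regret \cite{GL,BPR,LM}.

This paper answers the question of \cite{SA} in its quantitative form: \emph{given a class $\Theta$ of environments, which guarantees can an anytime policy offer?} Say that $(g,u)$ is attainable if some anytime policy has regret $O(g(n))$ with probability $1-O(e^{-u(n)})$ in each environment of $\Theta$. Our main result, Theorem \ref{th:main}, is that the set of attainable pairs is always one of the following four.

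\begin{center}
\begin{tabular}{cll}
\toprule
Type & $(g,u)$ is attainable if and only if & Rate at confidence $1-1/n$\\
\midrule
0 & (no condition) & bounded\\
I & $u=O(g)$ & $\log n$\\
II & $u=o(g)$ & any rate faster than $\log n$\\
III & $u(n)=O\big(g(Cg(n))\big)$ for some $C$ & $L(n)$, where $L\circ L=\log$\\
\bottomrule
\end{tabular}
\end{center}

If the observations take finitely many values, $\Theta$ is completely arbitrary. Otherwise we need two integrability conditions, and we show that neither can be dropped. Ties between arms and side observations are allowed.

The half-logarithm $L$ grows faster than every power of $\log n$ and more slowly than every power of $n$. So none of these classes has optimal rate $(\log n)^2$, or $\log n\log\log n$. Types I, II and III all occur in very simple problems. For Bernoulli arms, knowing that the best mean is $\ge1/2$ and the others are $<1/2$ gives type I. With $>1/2$ and $\le1/2$ one gets type II, and with $\ge1/2$ and $\le 1/2$ one gets type III.

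For unstructured models, the equation $g\circ g\approx\log$ can be derived from the trade-offs of \cite{FG,SZZ}, although we have not seen it stated. The main contribution is the classification of all classes, and above all the gap between types II and III. The lower bounds of \cite{SA,FG,SZZ} compare two environments. This cannot prove the gap, since there is a class of type III none of whose countable subclasses is of type III. We show instead that any policy that beats the half-logarithm contains a consistent statistical test. That test can be amplified and turned into a far better policy.

Several ingredients come from earlier work. Pointwise consistent tests were studied by Cover \cite{Cov} and by Dembo and Peres \cite{DP}, and amplifying a test over blocks is a standard device \cite{Nob,BSGM}. Our policy keeps the principle of the {\sc gcl} policies of \cite{SA}, which play the arm whose optimality is least contradicted by its own sample. Gap theorems of a similar spirit are known for metric bandits \cite{KS} and for learning curves \cite{BHMHY}. Compositions of rates also appear in lower bounds for local index policies \cite{GK}.

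Section \ref{sec:setup} gives the definitions. Section \ref{sec:imp} contains the impossibility results and Section \ref{sec:pos} the matching policies. Section \ref{sec:class} combines them and treats particular classes, including a correction to the general impossibility theorem of \cite{SA}. Section \ref{sec:hor} compares with horizon policies. The proofs are gathered in Section \ref{sec:proofs}.

\section{Problem setup and definitions}\label{sec:setup}

There are $K\ge2$ arms. Pulling an arm produces an observation $x$ in a measurable space $\X$ and a reward $r(x)$, where $r:\X\to[0,1]$ is known and measurable. In the classical problem, $\X\subset[0,1]$ and $r(x)=x$. The general form also covers episodic Markov decision processes, where an arm is a deterministic policy and an observation is a trajectory.

An environment is a tuple $\theta=(\nu_1,\dots,\nu_K)$ of laws on $\X$, and the agent knows a set $\Theta$ that contains it. Under $\P_\theta$, the $s$-th pull of arm $k$ returns $X_{k,s}\sim\nu_k$, and all these variables are independent. A policy chooses the arm $I_t$ of round $t$ as a measurable function of the past and of an independent seed $\omega$. An \emph{anytime} policy does not depend on the horizon $n$, whereas a \emph{horizon} policy may.

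Let $\mu_k=\int r\,d\nu_k$, $\mu^*=\max_k\mu_k$ and $\Delta_k=\mu^*-\mu_k$. Let $\Gamma^*(\theta)=\{k:\Delta_k=0\}$ be the set of optimal arms. We write $\hmu_{k,s}$ for the average of the first $s$ rewards of arm $k$, and $T_k(n)$ for its number of pulls in rounds $1,\dots,n$. The (pseudo-)regret and the number of mistakes are
\[
R_n=\sum_k\Delta_kT_k(n),\qquad M_n=\sum_{k\notin\Gamma^*(\theta)}T_k(n).
\]
Both are nondecreasing in $n$, with limits $R_\infty$ and $M_\infty$.

Throughout, $g$ and $u$ are nondecreasing functions from $\{1,2,\dots\}$ to $[1,\infty)$ such that
\[
g(n)=o(n)\qquad\text{and}\qquad u(n)\to\infty .
\]
We put $g(x)=g(\lceil x\rceil)$ for real $x>0$. When a function such as $\log n$ is used as $g$ or $u$, it is truncated below at $1$.

\begin{defi}\label{def:rob}
A policy is $(g,u)$-robust on $\Theta$ if
\[
\forall\theta\in\Theta,\ \exists C>0,\ \forall n\ge1,\qquad
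\P_\theta\big(R_n\ge Cg(n)\big)\le Ce^{-u(n)} .
\]
\end{defi}

The constant may depend on $\theta$, as in the weak notions of \cite{SA}, which correspond to $g=\log$ and $u=\log f$. We may therefore replace $R_n$ by $M_n$ in the definition, and we do so freely.

If the best arm $k^*$ is unique and $u=O(g)$, one may also use the realized regret $\hat R_n=\sum_{t\le n}[r(X_{k^*,t})-r(X_{I_t,T_{I_t}(t)})]$ of \cite{SA}. Indeed, $\hat R_n-R_n$ is a sum of $K$ centered partial sums with at most $M_n$ terms each, the one of arm $k^*$ being read backwards from index $n$. For each $\eta>0$, Hoeffding's inequality and a union bound over the number of terms give $\P_\theta(|\hat R_n-R_n|>\eta(M_n+x))\le Ce^{-cx}$. It suffices to take $\eta$ below the smallest positive gap and $x=u(n)/c$.

\medskip
We now fix a half-logarithm. Fractional iterates of this kind are classical \cite{Kne}, and we use the generalized logarithm of \cite{CO}. Let $\psi(x)=x$ on $[0,1]$ and $\psi(x)=1+\psi(\log x)$ for $x>1$. This is an increasing bijection of $[0,\infty)$. Set
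\[
L(x)=\psi^{-1}\big(\psi(x)-\tfrac12\big),\qquad x\ge\tfrac12 .
\]

\begin{lemm}\label{le:L}
We have $L(L(x))=\log x$ for $x\ge1$. As $x\to\infty$, we have $L(x)=x^{o(1)}$, $\log x=L(x)^{o(1)}$ and $L(x\log(e+x))\sim L(x)$. In particular $L(Cx)\sim L(x)$ for every $C>0$.
\end{lemm}

The equation $L\circ L=\log$ has other solutions. Theorem \ref{th:main} is stated for all $g$ and does not depend on this choice.

\begin{defi}\label{def:reg}
The class $\Theta$ is regular if there are a probability measure $\lambda$ on $\X$ and a finite or countable partition of $\X$ into measurable cells of positive $\lambda$-measure with the following property. Each law $\nu$ occurring in $\Theta$ has a density $p$ with respect to $\lambda$ that vanishes outside a finite union of cells $S(\nu)$, and
\[
\int_{S(\nu)}p\log p\,d\lambda<\infty,\qquad
\int_{S(\nu)}p^{-\varepsilon}\,d\lambda<\infty\quad\text{for some }\varepsilon=\varepsilon(\nu)>0 .
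\]
\end{defi}

No uniformity, compactness or measurability of $\Theta$ is required. If $\X$ is finite, \emph{every} class is regular, with points as cells. Every class made of Beta laws, or of positive continuous densities on $[0,1]$, is regular with a single cell.

A \emph{profile} is a tuple $S=(S_1,\dots,S_K)$ of nonempty finite unions of cells. Profiles are ordered by coordinatewise inclusion, and $S(\theta)=(S(\nu_1),\dots,S(\nu_K))$. For a profile $S$ and a nonempty set $\Gamma$ of arms, let
\begin{align*}
\Theta_A(\Gamma,S)&=\{\theta\in\Theta:\ S(\theta)=S,\ \Gamma^*(\theta)=\Gamma\},\\
\Theta_B(\Gamma,S)&=\{\theta\in\Theta:\ S(\theta)\supseteq S,\ S(\nu_k)=S_k\text{ for all }k\in\Gamma,\ \Gamma\not\subseteq\Gamma^*(\theta)\}.
\end{align*}
Write $\nu_\Gamma=\bigotimes_{k\in\Gamma}\nu_k$. The \emph{testing problems of $\Theta$} are the pairs
\[
A(\Gamma,S)=\{\nu_\Gamma:\theta\in\Theta_A(\Gamma,S)\},\qquad
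B(\Gamma,S)=\{\nu_\Gamma:\theta\in\Theta_B(\Gamma,S)\}.
\]
The simplest case is that of a common support and unique best arms. Only $\Gamma=\{k\}$ then matters: $A$ is the set of laws that arm $k$ can have when it is optimal, and $B$ is the set of laws that it can have when it is not.

\begin{defi}
A pair $(A,B)$ is separable if there are measurable tests $\varphi_s\in\{0,1\}$, based on $s$ independent observations of law $\nu$, such that
\[
\P_\nu(\varphi_s=1)\to0\ \text{ for each }\nu\in A,\qquad
\P_\nu(\varphi_s=0)\to0\ \text{ for each }\nu\in B .
\]
It is sharply separable if the tests can be chosen so that, in addition, $\limsup_s\frac1s\log\P_\nu(\varphi_s=0)<0$ for each $\nu\in B$.
\end{defi}

\begin{defi}
A regular class is of type 0 if, for each profile $S$ with one cell per arm, the environments such that $S(\theta)\supseteq S$ have a common optimal arm. Any other regular class is
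\begin{itemize}
\item of type I if all its testing problems are sharply separable;
\item of type II if they are all separable, but not all sharply;
\item of type III if one of them is not separable.
\end{itemize}
\end{defi}

Type 0 is degenerate. One pull of each arm reveals an optimal arm, so that $M_\infty\le K$ almost surely for the obvious policy.

\section{Impossibility results}\label{sec:imp}

Suppose that by round $N$ a policy has settled on a set $\Gamma$ of arms, having pulled the others about $g(N)$ times. These few observations are misleading with probability of order $e^{-Cg(N)}$. If the policy errs much less often than that, its certainty must come from the arms of $\Gamma$ themselves. Now a wrong choice that lasts for $N\approx Cg(n)$ rounds already violates the guarantee at horizon $n$, so it must have probability $O(e^{-u(n)})$. This suggests comparing $u(n)$ with $g(Cg(n))$.

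\begin{theo}\label{th:imp}
Let $\Theta$ be regular, and assume that some anytime policy is $(g,u)$-robust on $\Theta$.
\begin{itemize}
\item[(a)] If $u/g$ is unbounded, then $\Theta$ is of type 0. This also holds for horizon policies.
\item[(b)] If $u/g$ does not tend to $0$, then all testing problems of $\Theta$ are sharply separable.
\item[(c)] If $u(n)/g(Cg(n))$ is unbounded for every $C>0$, then all testing problems of $\Theta$ are separable.
\end{itemize}
\end{theo}

Part (a) is an adaptation of \cite[Theorem 5.1]{SA}. For (b) and (c), we are given a sample from the arms of $\Gamma$ only. We run the policy on it, and answer its requests for the other arms with fictitious observations drawn from $\lambda$. The test statistic is the probability, over these fictitious data, that the policy makes at most $m$ such requests, where $m$ is slightly larger than $g(N)$. This probability may be tiny under both hypotheses. However, finite entropy keeps it above $e^{-O(m)}$ under $A$, while robustness and the negative moment push it far below that level under $B$. The test uses no knowledge of the true laws of the other arms, so it handles all of $\Theta$ at once.

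\section{Positive results}\label{sec:pos}

\subsection{$\Theta$ is arbitrary}

Let $h\ge1$ be nondecreasing. The policy {\sc ucb}$(h)$ pulls each arm once and then, at round $t$, pulls an arm maximizing
\[
\hmu_{k,T_k(t-1)}+\sqrt{h(t)/T_k(t-1)} .
\]
The following bound is a variant of known ones \cite{AMS,FG,SZZ}. We include its short proof.

\begin{prop}\label{pr:ucb}
For every environment, every suboptimal arm $k$ and all integers $1\le t_0\le n$, {\sc ucb}$(h)$ satisfies
\[
\P_\theta\Big(T_k(n)>t_0+\big\lceil9h(n)/\Delta_k^2\big\rceil\Big)\le\frac6{\Delta_k^2}\,e^{-2h(t_0)} .
\]
\end{prop}

\subsection{The testing problems are separable}

When tests exist, no exploration schedule is needed. We turn the tests of each problem $(\Gamma,S)$ into \emph{scores} $\sigma^{\Gamma,S}_s\in[0,s]$, computed from $s$ observations in $\X^\Gamma$ (Lemma \ref{le:score}). The scores stay bounded under $A(\Gamma,S)$ and grow linearly under $B(\Gamma,S)$. The policy of Figure \ref{fig:pol} plays the set of arms with the least score, and restarts whenever it discovers a new cell.

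\begin{figure}[ht]
\centering
\fbox{\begin{minipage}{0.92\linewidth}
Pull each arm once, then repeat the following phase.
\begin{enumerate}
\item Let $S_k$ be the union of the cells observed so far on arm $k$. Give each nonempty set $\Gamma$ of arms an empty sample.
\item Select a set $\Gamma$ whose sample has the least score $\sigma^{\Gamma,S}$, breaking ties in a fixed order. Pull each arm of $\Gamma$ once, and add the resulting vector to the sample of $\Gamma$ only.
\item If some arm $k$ has just returned an observation outside $S_k$, end the phase. Otherwise return to step 2.
\end{enumerate}
\end{minipage}}
\caption{The least-score policy.}\label{fig:pol}
\end{figure}

\begin{theo}\label{th:pos}
Let $\Theta$ be regular and let $w$ be a nondecreasing function on $[1,\infty)$ with $0\le w(x)\le x$. Assume either that all testing problems of $\Theta$ are sharply separable, or that they are all separable and $w(x)=o(x)$. Then the scores can be chosen so that the least-score policy satisfies
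\[
\forall\theta\in\Theta,\ \exists C>0,\ \forall x\ge1,\qquad
\P_\theta(M_\infty\ge Cx)\le Ce^{-w(x)} .
\]
\end{theo}

\section{The classification}\label{sec:class}

The results of the last two sections match exactly.

\begin{theo}\label{th:main}
Let $\Theta$ be regular. A $(g,u)$-robust anytime policy exists
\begin{itemize}
\item in type 0, always;
\item in type I, if and only if $u=O(g)$;
\item in type II, if and only if $u=o(g)$;
\item in type III, if and only if $u(n)=O\big(g(Cg(n))\big)$ for some $C>0$.
\end{itemize}
\end{theo}

The four conditions are distinct, so the type does not depend on the choice of $\lambda$ and of the cells. In type III, the threshold $g=\log$ is attainable exactly when $u=O(\log\log n)$, which is the barrier discovered in \cite{SA}. At confidence $1-\exp(-n^\beta)$, with $0<\beta<1$, the best power of $n$ is $n^{\sqrt\beta}$ in type III, against $n^\beta$ in type I. At confidence $1-1/n$ we obtain the announced gap.

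\begin{coro}\label{co:gap}
Every class admits an $(L,\log)$-robust anytime policy. For a regular class, the following are equivalent:
\begin{itemize}
\item[(i)] for some $g=o(L)$, there is a $(g,\log)$-robust anytime policy;
\item[(ii)] for every $g$ with $g(n)/\log n\to\infty$, there is a $(g,\log)$-robust anytime policy;
\item[(iii)] some anytime policy satisfies $\E_\theta R_\infty<\infty$ for all $\theta\in\Theta$;
\item[(iv)] the class is not of type III.
\end{itemize}
\end{coro}

\subsection{Finitely many outcomes}

When $\X$ is finite, we take points as cells and view laws as vectors of a Euclidean space. The type can then be read from the topology of $\Theta$. Recall that an $F_\sigma$ set is a countable union of closed sets.

\begin{prop}\label{pr:top}
Let $\X$ be finite. A testing problem $(A,B)$ of $\Theta$ is sharply separable if and only if $\overline A\cap B=\emptyset$. It is separable if and only if $A$ and $B$ are contained in disjoint $F_\sigma$ sets.
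\end{prop}

The second statement is the criterion of Dembo and Peres \cite{DP}. As an illustration, take all Bernoulli environments with a unique best arm, whose mean lies in $A$, and whose other means lie in $B$.

\begin{center}
\begin{tabular}{ccc}
\toprule
$A$ & $B$ & Type\\
\midrule
$[1/2,1)$ & $(0,1/2)$ & I\\
$(1/2,1)$ & $(0,1/2]$ & II\\
$[1/2,1)$ & $(0,1/2]$ & III\\
$(0,1)\cap\mathbb Q$ & $(0,1)\setminus\mathbb Q$ & III\\
\bottomrule
\end{tabular}
\end{center}

The last line is Cover's testing problem \cite{Cov}. It is of type III because, by Baire's theorem, the irrationals of $(0,1)$ are not an $F_\sigma$ set. Yet the law of an arm determines whether it is optimal. Since countable sets are $F_\sigma$, no countable subclass is of type III.

\subsection{$\Theta$ is finite}

\begin{coro}\label{co:fin}
Let $\Theta$ be finite and regular, with a unique best arm in each environment. Then $\Theta$ is not of type II. It is of type III if and only if there are $\theta,\tth\in\Theta$ and an arm $k$ such that $\nu_k=\tnu_k$, arm $k$ is optimal in $\theta$ but not in $\tth$, and $\nu_\ell\ll\tnu_\ell$ for all $\ell\ne k$.
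\end{coro}

Theorem 3.3 of \cite{SA} (we refer to the arXiv text) asserts impossibility when $\nu_\ell$ and $\tnu_\ell$ are merely non-singular. That hypothesis is too weak. It is satisfied by
\[
\theta=\big(\mathrm{Ber}(1/4),\delta_{1/2}\big),\qquad\tth=\big(\delta_1,\delta_{1/2}\big),\qquad k=2 .
\]
Consider the policy that pulls arm 1 until it returns $0$, and arm 2 from then on. It makes a geometric number of mistakes in $\theta$ and none in $\tth$, so it is $(\log,\log)$-robust. The main conclusion of \cite{SA}, its Corollary 3.4 on the class of all laws, is correct and also follows from Theorem \ref{th:main}.

\subsection{All laws on $[0,1]$}

Let $\X=[0,1]$ and $r(x)=x$. The class of all environments is not regular. But it contains regular classes of type III, and Proposition \ref{pr:ucb} holds on it, so its attainable pairs are those of type III. Here we can also identify the constant. Let $\Theta_1$ be the set of all environments with $\mu^*<1$, and define the constant of Burnetas and Katehakis \cite{BK}:
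\[
c(\theta)=\sum_{k:\Delta_k>0}\frac{\Delta_k}{\cK_k},\qquad
\cK_k=\inf\Big\{\KL(\nu_k,\nu'):\ \int x\,d\nu'(x)>\mu^*\Big\}.
\]

\begin{theo}\label{th:const}
There is an anytime policy such that, for all $\theta\in\Theta_1$ and $\varepsilon>0$,
\[
\P_\theta\big(R_n\le(c(\theta)+\varepsilon)L(n)\big)\ge1-1/n\qquad\text{for all large }n .
\]
Conversely, every anytime policy that is $(L,\log)$-robust on $\Theta_1$ satisfies, for all $\theta\in\Theta_1$ and $\varepsilon>0$,
\[
\P_\theta\big(R_n\ge(c(\theta)-\varepsilon)L(n)\big)\to1 .
\]
\end{theo}

Thus the half-logarithm is paid on typical runs, and not only in the tail. The lower bound applies the change of measure of Lai and Robbins in the manner of \cite{FG}.

\subsection{$\Theta$ is not regular}

Without regularity, a single observation can carry so much information that intermediate rates appear. Fix $\gamma>0$ and let $F(x)=\exp(-\exp(x^{-1/\gamma}))$. Take two arms with rewards in $[0,1]$, where arm 2 always returns $1/2$. In $\theta$, arm 1 is uniform on $(0,1/2)$. In $\tth$, it has density $F'$ on $(0,1/2)$ and its remaining mass, which exceeds $1/2$, is at $1$.

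\begin{prop}\label{pr:irr}
The class $\{\theta,\tth\}$ admits a $(g,\log)$-robust anytime policy for $g(n)=(\log n)^{1+\gamma}$, but for no $g(n)=o\big((\log n)^{1+\gamma}\big)$.
\end{prop}

Use the cells $(0,1/2)$, $\{1/2\}$ and $\{1\}$. If $\lambda$ is uniform on the first cell, only the negative moment condition of Definition \ref{def:reg} fails. If $\lambda$ has density proportional to $F'$ there, only the entropy condition fails. Hence neither condition can be dropped from Theorem \ref{th:main}.

\section{Horizon policies}\label{sec:hor}

Knowing the horizon erases the distinction between types I, II and III.

\begin{coro}\label{co:hor}
Let $\Theta$ be regular and not of type 0. A $(g,u)$-robust horizon policy exists if and only if $u=O(g)$.
\end{coro}

Necessity is Theorem \ref{th:imp}(a). Sufficiency is Proposition \ref{pr:ucb} with $t_0=1$ and $h$ constant equal to $u(n)$, as in \cite{AMS}.

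This gives the price of not knowing the horizon at confidence $1-1/n$. It is at most a constant factor in types 0 and I. In type II it is a factor that must tend to infinity, but may do so as slowly as one wishes. In type III it turns $\log n$ into its functional square root.

\section{Proofs}\label{sec:proofs}

The constants $C,c>0$ may depend on the environment and may change from line to line.

\subsection{Proof of Lemma \ref{le:L}}

For $x\ge1$ we have $L(L(x))=\psi^{-1}(\psi(x)-1)=\log x$. Consequently $L(\log x)=\log L(x)$ for large $x$.

We have $\psi'=1$ on $[0,1]$ and $\psi'(x)=\psi'(\log x)/x$ for $x>1$. By induction over the intervals $[0,1]$, $[0,e]$, $[0,e^e],\dots$, the function $\psi'$ is continuous and nonincreasing, and it tends to $0$. Since
\[
\tfrac12=\psi(y)-\psi(L(y))\le(y-L(y))\,\psi'(L(y)),
\]
we get $y-L(y)\to\infty$. With $y=\log x$, this says that $x/L(x)\to\infty$. Hence $\log L(x)/\log x=L(y)/y\to0$, that is, $L(x)=x^{o(1)}$. Applying this at the point $L(x)$ gives $\log x=L(x)^{o(1)}$.

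Finally, for large $x$,
\[
L'(x)=\frac{\psi'(x)}{\psi'(L(x))}=\frac{L(x)}x\cdot\frac{\psi'(\log x)}{\psi'(\log L(x))}\le\frac{L(x)}x\le x^{-1/2}.
\]
Therefore, still with $y=\log x$,
\[
\log\frac{L(x\log(e+x))}{L(x)}=L\big(y+\log\log(e+x)\big)-L(y)=O(y^{-1/2}\log y)\to0 .
\]
The statement about $L(Cx)$ follows by monotonicity. \qed

\subsection{Two preliminary tools}

\paragraph{Majority votes.} Given tests $\varphi_N$, split the first $Nq$ observations into $q$ blocks of length $N$. Let $V(N,q)=1$ if $\varphi_N=1$ on more than half of the blocks, and $V(N,q)=0$ otherwise. If $V(N,q)$ is wrong, then at least $q/2$ blocks are wrong. A union bound over the sets of blocks gives, for $\nu\in A\cup B$,
\begin{equation}\label{eq:vote}
\P_\nu\big(V(N,q)\text{ is wrong}\big)\le\big(4\,\P_\nu(\varphi_N\text{ is wrong})\big)^{q/2}.
\end{equation}
In particular, this is at most $2^{-q}$ when $\varphi_N$ errs with probability at most $1/16$.

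\paragraph{Fictitious observations.} Let $\Theta$ be regular. Fix a profile $S$ and a set $\Gamma$ of arms, possibly empty. For $m\ge1$, let
\[
Y_m=\big(\omega,(X_{\ell,s})_{\ell\notin\Gamma,\,s\le m}\big).
\]
Let $P_{\theta,m}$ be the law of $Y_m$ under $\P_\theta$. Let $Q_m$ be its law when each $\nu_\ell$ is replaced by $\lambda_\ell=\lambda(\cdot\mid S_\ell)$.

\begin{lemm}\label{le:cm}
Let $\theta\in\Theta$ satisfy $S(\theta)\supseteq S$. There is $b\ge1$ such that, for all $m\ge1$ and all measurable sets $G$:
\begin{itemize}
\item[(i)] $Q_m(G)\le e^{bm}P_{\theta,m}(G)^{1/b}$;
\item[(ii)] if $S(\theta)=S$ and $P_{\theta,m}(G)\ge1/2$, then $Q_m(G)\ge e^{-bm}$.
\end{itemize}
\end{lemm}

\begin{proof}
Let $p_\ell$ be the density of $\nu_\ell$, and take $\varepsilon>0$ small enough for all $K$ laws of $\theta$. As $p_\ell>0$ almost everywhere on $S_\ell$, we have $\lambda_\ell\ll\nu_\ell$, and
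\[
D:=\prod_{\ell\notin\Gamma}\int\Big(\frac{d\lambda_\ell}{d\nu_\ell}\Big)^{1+\varepsilon}d\nu_\ell
=\prod_{\ell\notin\Gamma}\lambda(S_\ell)^{-1-\varepsilon}\int_{S_\ell}p_\ell^{-\varepsilon}\,d\lambda<\infty .
\]
H\"older's inequality gives $Q_m(G)\le D^{m/(1+\varepsilon)}P_{\theta,m}(G)^{\varepsilon/(1+\varepsilon)}$. This implies (i) for all large $b$.

If $S(\theta)=S$, then $\kappa=\sum_{\ell\notin\Gamma}\KL(\nu_\ell,\lambda_\ell)$ is finite by the entropy condition. The data processing inequality gives
\[
m\kappa=\KL(P_{\theta,m},Q_m)\ge P_{\theta,m}(G)\log\frac1{Q_m(G)}-\log2 .
\]
So (ii) holds as soon as $b\ge2\kappa+2\log2$.
\end{proof}

\subsection{Proof of Theorem \ref{th:imp}}

\paragraph{Part (a).} Suppose that $\Theta$ is not of type 0. Then there are a profile $S$ and environments $\theta^1,\dots,\theta^K$ such that $S(\theta^k)\supseteq S$ and arm $k$ is suboptimal in $\theta^k$. Take $\Gamma=\emptyset$. Let $b$ and the robustness constant $C$ be valid for these $K$ environments.

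Let $N=\lceil KCg(n)\rceil$, which is at most $n$ for large $n$, and consider the policy used for horizon $n$. Its first $N$ rounds are determined by $Y_N$. For some $k$, the event $\{T_k(N)\ge N/K\}$ has $Q_N$-probability at least $1/K$. By Lemma \ref{le:cm}(i),
\[
Ce^{-u(n)}\ge\P_{\theta^k}\big(M_n\ge Cg(n)\big)\ge\P_{\theta^k}\big(T_k(N)\ge N/K\big)\ge K^{-b}e^{-b^2N}.
\]
Hence $u=O(g)$.

\paragraph{The test contained in a policy.} For parts (b) and (c), fix the anytime policy and a testing problem $(\Gamma,S)$, which we drop from the notation. Let $N,m$ be integers with $1\le m\le N/2$, and let
\[
E=\Big\{\sum_{\ell\notin\Gamma}T_\ell(N)\le m\Big\},\qquad \mathbf X=(X_{k,s})_{k\in\Gamma,\,s\le N}.
\]
The event $E$ is determined by $(\mathbf X,Y_m)$: run the policy until it completes round $N$ or requests an $(m+1)$-th pull outside $\Gamma$. Let $E_{\mathbf x}$ be the section of $E$ at $\mathbf X=\mathbf x$. By independence, $P_{\theta,m}(E_{\mathbf X})=\P_\theta(E\mid\mathbf X)$.

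For $z\ge0$, let $\varphi_{N,m,z}=0$ if
\begin{equation}\label{eq:test}
Q_m(E_{\mathbf X})\ge e^{-z}\qquad\text{and}\qquad\max_{k,k'\in\Gamma}|\hmu_{k,N}-\hmu_{k',N}|\le N^{-1/4},
\end{equation}
and let $\varphi_{N,m,z}=1$ otherwise. This is a measurable function of $\mathbf X$, which is a sample of size $N$ from $\nu_\Gamma$. Its definition does not involve $\theta$.

\begin{lemm}\label{le:test}
Let $b=b(\theta)$ be as in Lemma \ref{le:cm}. If $\theta\in\Theta_A$ and $z\ge bm$, then
\begin{equation}\label{eq:errA}
\P_\theta(\varphi_{N,m,z}=1)\le2\,\P_\theta(M_N>m)+2Ke^{-\sqrt N/2}.
\end{equation}
If $\theta\in\Theta_B$, there are $c>0$ and $N_0$, independent of $m$ and $z$, such that for $N\ge N_0$,
\begin{equation}\label{eq:errB}
\P_\theta(\varphi_{N,m,z}=0)\le e^{-cN}+e^{bz+b^2m}\,\P_\theta(M_N\ge N/2).
\end{equation}
\end{lemm}

\begin{proof}
Let $\theta\in\Theta_A$, so that $E=\{M_N\le m\}$. If the first condition in \eqref{eq:test} fails, Lemma \ref{le:cm}(ii) gives $\P_\theta(E^c\mid\mathbf X)>1/2$. By Markov's inequality, this has probability at most $2\P_\theta(M_N>m)$. The arms of $\Gamma$ have equal means, so by Hoeffding's inequality the second condition fails with probability at most $2Ke^{-\sqrt N/2}$.

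Let $\theta\in\Theta_B$. If two arms of $\Gamma$ have different means, the second condition holds with probability at most $e^{-cN}$ for large $N$. Otherwise all arms of $\Gamma$ are suboptimal, so $E\subseteq\{M_N\ge N/2\}$. By Lemma \ref{le:cm}(i), the first condition implies $\P_\theta(E\mid\mathbf X)\ge e^{-bz-b^2m}$. Markov's inequality gives \eqref{eq:errB}.
\end{proof}

\paragraph{Part (c).} For each integer $j\ge2$, apply the hypothesis with $C=j$. Since $g(n)=o(n)$, we can choose $n_j$ such that
\[
N_j:=\lceil jg(n_j)\rceil\le n_j\qquad\text{and}\qquad u(n_j)\ge j^3g(N_j).
\]
Consider the test $\varphi_{N_j,m_j,z_j}$ with
\[
m_j=\big\lfloor\min\{jg(N_j),N_j/2\}\big\rfloor,\qquad z_j=j^2g(N_j).
\]
We have $N_j\ge j$, $m_j/g(N_j)\to\infty$ and $z_j\ge jm_j$.

Let $\theta\in\Theta_A$. For large $j$, robustness at time $N_j$ gives $\P_\theta(M_{N_j}>m_j)\le Ce^{-u(N_j)}$. By \eqref{eq:errA}, the probability of error tends to $0$.

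Let $\theta\in\Theta_B$. For $j\ge2C$, robustness at the later time $n_j$ gives
\[
\P_\theta(M_{N_j}\ge N_j/2)\le\P_\theta\big(M_{n_j}\ge Cg(n_j)\big)\le Ce^{-u(n_j)}.
\]
Here we use that the same policy serves both horizons. By \eqref{eq:errB}, the probability of error is eventually at most
\[
e^{-cN_j}+C\exp\big((bj^2+b^2j-j^3)\,g(N_j)\big),
\]
which tends to $0$.

Given $s$ observations, use the test with the largest $j$ such that $N_j\le s$ (and any test if there is none). This $j$ tends to infinity with $s$, so $(A,B)$ is separable.

\paragraph{Part (b).} We may assume that $g\to\infty$. Indeed, replacing $g(n)$ by $\max\{g(n),\min(u(n),\sqrt n)\}$ preserves robustness and the hypothesis. Choose $\eta>0$ such that $\cN=\{n:u(n)\ge\eta g(n)\}$ is infinite. For each integer $i\ge1$, the set $\cN_i=\{\lceil ig(n)\rceil:n\in\cN\}$ is then unbounded.

Let $\rho_N=(N/g(N))^{1/3}$, which tends to infinity. For large $N$, set $\varphi_N=\varphi_{N,m,z}$ with $m=\lfloor\rho_Ng(N)\rfloor$ and $z=\rho_N^2g(N)$. For the remaining $N$, set $\varphi_N=0$. We have $g(N)=o(m)$, $m=o(z)$ and $z=o(N)$.

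For $\theta\in\Theta_A$, robustness and \eqref{eq:errA} give $\P_\theta(\varphi_N=1)\to0$. For $\theta\in\Theta_B$ with robustness constant $C$, fix $i\ge2C$. If $N=\lceil ig(n)\rceil$ with $n\in\cN$ and $N$ is large, then $N\le n$, and
\[
\P_\theta(M_N\ge N/2)\le Ce^{-u(n)}\le Ce^{-\eta(N-1)/i}.
\]
As $m$ and $z$ are $o(N)$, \eqref{eq:errB} yields $c>0$ such that
\begin{equation}\label{eq:sub}
\P_\theta(\varphi_N=0)\le\tfrac14e^{-cN}\qquad\text{for all large }N\in\cN_i .
\end{equation}

It remains to remove the restriction to $\cN_i$, which depends on $\theta$. Let $j(s)$ be the largest $j$ such that the interval $[j,\sqrt s]$ meets each of $\cN_1,\dots,\cN_j$, with $j(s)=1$ if there is none. Then $j(s)\to\infty$. Define a test on $s$ observations by
\[
\chi_s=\max\big\{V(N,\lfloor s/N\rfloor):\ j(s)\le N\le\sqrt s\big\}.
\]
Under $\theta\in\Theta_A$ and for large $s$, each $\varphi_N$ involved errs with probability at most $1/16$. So \eqref{eq:vote} gives $\P_\theta(\chi_s=1)\le\sqrt s\,2^{-\lfloor\sqrt s\rfloor}\to0$. Under $\theta\in\Theta_B$ and for large $s$, one of the $N$ involved satisfies \eqref{eq:sub}. For this $N$, \eqref{eq:vote} gives
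\[
\P_\theta(\chi_s=0)\le e^{-cN\lfloor s/N\rfloor/2}\le e^{-cs/4}.
\]
Hence $(A,B)$ is sharply separable. \qed

\subsection{Proof of Proposition \ref{pr:ucb}}

Let $k^*$ be an optimal arm, $\varepsilon=\Delta_k/3$ and $s=t_0+\lceil h(n)/\varepsilon^2\rceil$. Suppose that arm $k$ is pulled for the $(s+1)$-th time at a round $t\le n$. Then $t>t_0$, and there are two cases.

Either $\hmu_{k,s}\ge\mu_k+\varepsilon$, which has probability at most $e^{-2h(n)}$. Or the index of arm $k$ at round $t$ is less than $\mu_k+2\varepsilon=\mu^*-\varepsilon$. The same then holds for arm $k^*$, so that $\hmu_{k^*,j}+\sqrt{h(t_0)/j}<\mu^*-\varepsilon$ for some $j\ge1$. By Hoeffding's inequality, this has probability at most
\[
\sum_{j\ge1}e^{-2j\varepsilon^2-2h(t_0)}\le\frac{e^{-2h(t_0)}}{2\varepsilon^2}.
\]
The result follows from $1+9/(2\Delta_k^2)\le6/\Delta_k^2$. \qed

\subsection{Proof of Theorem \ref{th:pos}}

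\begin{lemm}\label{le:score}
Assume that $(A,B)$ is sharply separable, or that it is separable and $w(x)=o(x)$. There are measurable functions $\sigma_s\in[0,s]$ of the first $s$ observations, $s\ge0$, with the following property. For each $\nu\in A\cup B$ there is $C\ge1$ such that, for all $x\ge1$,
\begin{align}
\P_\nu\big(\exists s:\ \sigma_s>Cx\big)&\le Ce^{-w(x)}&&\text{if }\nu\in A,\label{eq:sA}\\
\P_\nu\big(\exists s\ge Cx:\ \sigma_s\le x\big)&\le Ce^{-w(x)}&&\text{if }\nu\in B.\label{eq:sB}
\end{align}
\end{lemm}

\begin{proof}
In both cases $\sigma_0=0$.

\emph{The separable case.} Let $q_s=\min\{s,\lceil1+2w(s)+4\log s\rceil\}$ and
\[
\sigma_s=s\,V(\lfloor s/q_s\rfloor,q_s).
\]
Since $q_s=o(s)$, the block length tends to infinity. By \eqref{eq:vote}, for each $\nu\in A\cup B$ and all $s\ge s_0(\nu)$, the vote is wrong with probability at most $2^{-q_s}\le s^{-2}e^{-w(s)}$. Take $C\ge\max(2,s_0(\nu))$. Each of the events in \eqref{eq:sA} and \eqref{eq:sB} requires a wrong vote at some $s\ge Cx$. Summing over $s$ proves both bounds.

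\emph{The sharply separable case.} It suffices to treat $w(x)=x$. Let $q_s$ now be the largest $q\in\{0,\dots,s\}$ such that
\[
V(\lfloor s/j\rfloor,j)=1\qquad\text{for all }j=1,\dots,q .
\]
Set $\sigma_s=q_s$ if $q_s\ge\sqrt s$, and $\sigma_s=0$ otherwise. Thus the score counts into how many blocks the sample can be cut while the majority keeps rejecting $A$.

Let $\nu\in A$. Choose an integer $i$ such that $\P_\nu(\varphi_N=1)\le1/16$ for $N\ge i$. Let $i\le y\le s$ and $j=\lfloor y/i\rfloor$. If $q_s\ge y$, then $V(\lfloor s/j\rfloor,j)=1$, and the blocks of this vote have length at least $i$. By \eqref{eq:vote},
\[
\P_\nu(q_s\ge y)\le2\cdot2^{-y/i}.
\]
This bound is trivially true for $y<i$ and for $y>s$. Therefore
\[
\P_\nu(\exists s:\sigma_s>y)\le\sum_{s\ge1}2\cdot2^{-\max(y,\sqrt s)/i}\le2\cdot2^{-y/(2i)}\sum_{s\ge1}2^{-\sqrt s/(2i)},
\]
which gives \eqref{eq:sA}.

Let $\nu\in B$. Choose an integer $i$ such that $\P_\nu(\varphi_N=0)\le\frac14e^{-N/i}$ for $N\ge i$. For $1\le j\le s/i$, we have $\lfloor s/j\rfloor\ge i$ and $j\lfloor s/j\rfloor\ge s/2$. So \eqref{eq:vote} gives $\P_\nu(V(\lfloor s/j\rfloor,j)=0)\le e^{-s/(4i)}$, and hence
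\[
\P_\nu\big(q_s<\lfloor s/i\rfloor\big)\le s\,e^{-s/(4i)}.
\]
If $C$ is large and $s\ge Cx$, then $\lfloor s/i\rfloor>\max(x,\sqrt s)$, so that $\sigma_s\le x$ implies $q_s<\lfloor s/i\rfloor$. Summing over $s\ge Cx$ gives \eqref{eq:sB}.
\end{proof}

We use these scores for each of the countably many pairs $(\Gamma,S)$. Fix $\theta\in\Theta$. The law of the trajectory is unchanged if each pair $(\Gamma,S)$ reads its vectors from its own infinite i.i.d.\ sequence of law $\nu_\Gamma$, and we work with this representation.

The profile grows strictly from one phase to the next, and almost surely stays inside $S(\theta)$. So only finitely many profiles can occur, each in at most one phase. Selecting a set $\Gamma\subseteq\Gamma^*(\theta)$ causes no mistake, and any other selection causes at most $K$. It therefore suffices to fix $S\subseteq S(\theta)$ and $\Gamma\not\subseteq\Gamma^*(\theta)$, and to prove that the number $J$ of selections of $\Gamma$ in the phase with profile $S$ satisfies
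\begin{equation}\label{eq:J}
\P_\theta(J>Cx)\le Ce^{-w(x)}\qquad\text{for all }x\ge1 .
\end{equation}

Call an arm $\ell$ \emph{incomplete} if $S_\ell\ne S(\nu_\ell)$. Then $\nu_\ell(S_\ell)<1$. For a set $\Gamma'$ containing an incomplete arm, let $\tau_{\Gamma'}$ be the rank of the first vector in the sequence of $(\Gamma',S)$ that falls outside $\prod_{k\in\Gamma'}S_k$. This variable is geometric, and the phase ends at the latest with the $\tau_{\Gamma'}$-th selection of $\Gamma'$. If $\Gamma$ contains an incomplete arm, then $J\le\tau_\Gamma$, and \eqref{eq:J} follows from $w(x)\le x$.

Otherwise $\theta\in\Theta_B(\Gamma,S)$. We first bound the least score throughout the phase by a random variable $H$.
\begin{itemize}
\item If some arm $\ell$ is incomplete, let $H=\tau_{\{\ell\}}$. The score of $\{\ell\}$ is at most its sample size, hence at most $H$.
\item If no arm is incomplete, then $\theta\in\Theta_A(\Gamma^*(\theta),S)$. Let $H=\sup_s\sigma_s^{\Gamma^*(\theta),S}$.
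\end{itemize}
By the geometric tail or by \eqref{eq:sA}, there is $C_1\ge1$ such that $\P_\theta(H>C_1x)\le C_1e^{-w(x)}$.

Next apply \eqref{eq:sB} at the point $C_1x$, and call its constant $C_2$. Outside an event of probability at most $C_2e^{-w(x)}$, we have $\sigma_s^{\Gamma,S}>C_1x$ for all $s\ge C_1C_2x$. If this holds and $H\le C_1x$, then $\Gamma$ is never selected once its sample size has reached $C_1C_2x$. Thus $J\le C_1C_2x+1$, which proves \eqref{eq:J}. \qed

\subsection{Proofs of Theorem \ref{th:main} and Corollary \ref{co:gap}}

The conditions in types I, II and III are necessary by parts (a), (b) and (c) of Theorem \ref{th:imp}, respectively. We prove that they are sufficient.

In type 0, some policy has $M_\infty\le K$ almost surely.

In type I, apply Theorem \ref{th:pos} with $w(x)=x$, at the point $x=u(n)=O(g(n))$.

In type II, the condition $u=o(g)$ forces $g\to\infty$. Let
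\[
w(x)=\min\big\{x,\ \max\{u(n):g(n)\le x\}\big\},
\]
where the maximum of the empty set is $0$. This function is nondecreasing and is $o(x)$, and $w(g(n))\ge u(n)$ for large $n$. Apply Theorem \ref{th:pos} at $x=g(n)$.

In type III, since $g$ is nondecreasing, there is $C_0\ge1$ such that $u(n)\le C_0\,g(C_0g(n))$ for all $n$. Apply Proposition \ref{pr:ucb} with $h=C_0g$ and $t_0=\lceil C_0g(n)\rceil$. We have $h(t_0)\ge u(n)$, and $t_0\le n$ for large $n$. So {\sc ucb}$(h)$ is $(g,u)$-robust. This proves the theorem.

The last argument uses nothing about $\Theta$. With $g=L$, it gives the first claim of the corollary. By the theorem, (iv) implies (ii). Taking $g=\log^2$ shows that (ii) implies (i). If $g=o(L)$, then for every $C$ and all large $n$,
\[
g(Cg(n))\le g(L(n))=o\big(L(L(n))\big)=o(\log n),
\]
so (i) implies (iv).

Next, (iv) implies (iii): this is clear in type 0, and follows from Theorem \ref{th:pos} with $w(x)=\sqrt x$ in types I and II. Finally, assume (iii). By Markov's inequality, the policy is $(g,u)$-robust for $g(n)=\log\log n$ and $u=\log g$. Since $g(Cg(n))\sim\log u(n)=o(u(n))$, the class is not of type III. \qed

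\subsection{Proofs of Proposition \ref{pr:top} and Corollary \ref{co:fin}}

Let $\hat\nu_s$ be the empirical law of the sample. The distance to the empty set is taken to be infinite.

If $\overline A\cap B=\emptyset$, let $\varphi_s=1$ when $\mathrm{dist}(\hat\nu_s,A)>s^{-1/4}$. By Hoeffding's inequality these tests separate sharply. Conversely, suppose that tests $\varphi_s$ separate sharply and that $\tnu\in\overline A\cap B$. Then $\P_{\tnu}(\varphi_s=0)\le e^{-cs}$ for some $c>0$ and all large $s$. All laws of $A\cup B$ have the same finite support, so some $\nu\in A$ satisfies $\nu\le e^{c/2}\tnu$ pointwise. Then $\P_\nu(\varphi_s=0)\le e^{-cs/2}\to0$, a contradiction.

Suppose that tests $\varphi_s$ separate $(A,B)$. The maps $\nu\mapsto\P_\nu(\varphi_s=1)$ are continuous. Hence
\[
\bigcup_i\bigcap_{s\ge i}\{\nu:\P_\nu(\varphi_s=1)\le1/3\}\qquad\text{and}\qquad\bigcup_i\bigcap_{s\ge i}\{\nu:\P_\nu(\varphi_s=1)\ge2/3\}
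\]
are disjoint $F_\sigma$ sets containing $A$ and $B$. Conversely, let $A\subseteq\bigcup_iF_{2i}$ and $B\subseteq\bigcup_iF_{2i+1}$, where the $F_j$ are closed and the two unions are disjoint. Let $\varphi_s$ be the parity of the least $j$ such that $\mathrm{dist}(\hat\nu_s,F_j)\le s^{-1/4}$, or $0$ if there is none. Under $\nu\in A\cup B$, with probability tending to $1$, this $j$ is the least index such that $\nu\in F_j$. This proves the proposition.

For the corollary, the sets $A$ and $B$ are finite. If they intersect, they are not separable. If they are disjoint, choose finitely many events whose probabilities distinguish all the laws in $A\cup B$. The first test above, applied to the frequencies of these events, separates sharply. So type II does not occur.

In a regular class, $\nu\ll\tnu$ is equivalent to $S(\nu)\subseteq S(\tnu)$. The condition of the corollary therefore says exactly that $A\cap B\ne\emptyset$ for some testing problem. It also excludes type 0, because $\theta$ and $\tth$ then share a cell on every arm and have different best arms. \qed

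\subsection{Proof of Theorem \ref{th:const}}

We use the dual formula of Honda and Takemura \cite{HT}, see also \cite{GHMS}: if $0<\mu^*<1$, then
\begin{equation}\label{eq:dual}
\cK_k=\max_{0\le a\le1}\int\log\Big(1-a+a\,\frac{1-x}{1-\mu^*}\Big)\,d\nu_k(x).
\end{equation}
For a suboptimal arm, $\cK_k$ is finite by \eqref{eq:dual} and positive by Pinsker's inequality.

\paragraph{Upper bound.} As in \cite{AJK}, we mix over the dual variable. For $\mu\in[0,1)$ and $s\ge0$, let
\[
W_{k,s}(\mu)=\int_0^1\prod_{i=1}^s\Big(1-a+a\,\frac{1-X_{k,i}}{1-\mu}\Big)\,da .
\]
This is continuous and nondecreasing in $\mu$, and $W_{k,s}(0)\le1$. Let $h(t)=1+L(t\log(e+t))$, so that $h\sim L$ by Lemma \ref{le:L}. At round $t$, the policy pulls an arm maximizing
\[
U_k(t)=\sup\big\{\mu\in[0,1):\ \log W_{k,T_k(t-1)}(\mu)\le h(t)\big\}.
\]

Fix $\theta\in\Theta_1$, an optimal arm $k^*$ and $\eta\in(0,1/2)$. Let $t_0=\lceil\eta L(n)\rceil$. For large $n$, we have $h(t_0)\ge1+L(L(n))=1+\log n$. The process $(W_{k^*,s}(\mu^*))_{s\ge0}$ is a nonnegative martingale started at $1$. By the maximal inequality, it never exceeds $en$, except with probability at most $1/(en)$. Outside this exceptional event,
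\begin{equation}\label{eq:opt}
U_{k^*}(t)\ge\mu^*\qquad\text{for all }t\ge t_0 .
\end{equation}

Let $k$ be suboptimal, and let $a^*>0$ attain the maximum in \eqref{eq:dual}. The integral in \eqref{eq:dual} is concave in $a$ and vanishes at $0$. It is thus at least $(1-\eta)\cK_k$ on the interval $I=[(1-\eta)a^*,(1-\eta/2)a^*]$. Let $\xi(x)$ be the average over $a\in I$ of the integrand in \eqref{eq:dual}. The function $\xi$ is bounded, its mean under $\nu_k$ is at least $(1-\eta)\cK_k$, and Jensen's inequality gives
\[
\log W_{k,s}(\mu^*)\ge\log|I|+\sum_{i\le s}\xi(X_{k,i}).
\]
Set $s_k=t_0+\lceil h(n)/((1-2\eta)\cK_k)\rceil$. By Hoeffding's inequality, for large $n$,
\[
\P_\theta\big(\log W_{k,s_k}(\mu^*)\le h(n)\big)\le e^{-cs_k}=o(1/n),
\]
since $s_k\ge\eta L(n)$ and $L(n)/\log n\to\infty$.

An $(s_k+1)$-th pull of arm $k$ by round $n$ would take place after round $t_0$. On the event \eqref{eq:opt}, it would require $U_k(t)\ge\mu^*$, hence $\log W_{k,s_k}(\mu^*)\le h(n)$. So for large $n$, with probability at least $1-1/n$,
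\[
R_n\le\sum_{k:\Delta_k>0}\Delta_ks_k\le\Big(K\eta+\frac{c(\theta)}{1-2\eta}+o(1)\Big)L(n).
\]
It remains to take $\eta$ small.

\paragraph{Lower bound.} Fix $\theta\in\Theta_1$, a suboptimal arm $k$ and $\eta\in(0,1/3)$. Choose a law $\nu'$ with mean greater than $\mu^*$ such that $\kappa=\KL(\nu_k,\nu')\le(1+\eta)\cK_k$. Let $\tth$ be obtained from $\theta$ by replacing $\nu_k$ with $\nu'$. Since $\nu_k\ll\nu'$, we have $\nu'\ne\delta_1$. So $\tth\in\Theta_1$, and $k$ is its only optimal arm.

Let $m=\lfloor(1-3\eta)L(N)/\kappa\rfloor$ and $E=\{T_k(N)\le m\}$. Let $C$ be the robustness constant of $\tth$, and let $n$ be the largest integer such that $CL(n)\le N/2$. For large $N$, we have $n\ge N$, $m\le N/2$, and
\[
\log(n+1)=L(L(n+1))\ge L\big(N/(2C)\big)\sim L(N).
\]
Hence, for large $N$,
\[
\P_{\tth}(E)\le\P_{\tth}(M_n\ge N/2)\le C/n\le e^{-(1-\eta)L(N)}.
\]
The event $E$ depends on arm $k$ only through its first $m$ observations. Therefore
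\[
\P_\theta(E)\le e^{(1-2\eta)L(N)}\P_{\tth}(E)+\P_\theta\Big(\sum_{i\le m}\log\frac{d\nu_k}{d\nu'}(X_{k,i})>(1-2\eta)L(N)\Big).
\]
The first term tends to $0$. So does the second, by the law of large numbers. Thus, with probability tending to $1$, every suboptimal arm satisfies $T_k(N)\ge\frac{1-3\eta}{1+\eta}L(N)/\cK_k$. Taking $\eta$ small concludes the proof. \qed

\subsection{Proof of Proposition \ref{pr:irr}}

Arm 2 is optimal in $\theta$, and arm 1 is optimal in $\tth$.

For $t\ge2$, let $x_t=\min\{1/2,(\log t)^{-\gamma}\}$. At round $t$, pull arm 2 if arm 1 has already returned a value below $x_t$, and pull arm 1 otherwise. In $\theta$, once arm 1 has returned a value below $x_n$, it is not pulled again up to round $n$. So $\P_\theta(M_n>m)\le(1-2x_n)^m$, which is at most $1/n$ for $m=\lceil(\log n)^{1+\gamma}\rceil$. In $\tth$, we have $\P_{\tth}(I_t=2)\le tF(x_t)\le te^{-t}$, so that $\P_{\tth}(M_\infty\ge x)\le\sum_{t\ge x}te^{-t}$. This proves the first claim.

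Now suppose that an anytime policy is $(g,\log)$-robust with $g(n)=o((\log n)^{1+\gamma})$. For large $N$, set
\[
\kappa=\frac1{2+2\gamma},\qquad x=(\kappa\log N)^{-\gamma},\qquad m=\Big\lfloor\frac{\log N}{8x}\Big\rfloor .
\]
Let $E=\{T_1(N)\le m\}$, and let $G$ be the event that $X_{1,1},\dots,X_{1,m}$ all lie in $(x,1/2)$. Both events are determined by these $m$ observations and the seed.

Since $g(N)=o(m)$, we have $\P_\theta(E^c)\le C/N$. Also $\P_\theta(G)=(1-2x)^m\ge e^{-4xm}\ge N^{-1/2}$. Hence $\P_\theta(E\cap G)\ge\frac12N^{-1/2}$. On $(x,1/2)$, we have $F'\ge F(x)/\gamma=e^{-N^\kappa}/\gamma$, whereas the density under $\theta$ is $2$. It follows that
\[
\P_{\tth}(E)\ge\tfrac12N^{-1/2}\Big(\frac{e^{-N^\kappa}}{2\gamma}\Big)^m=\exp\big(-N^{\kappa+o(1)}\big).
\]
On the other hand, let $n=\lceil\exp(N^{2\kappa})\rceil$. Then $n\ge N$ and $g(n)=o(N)$, so robustness in $\tth$ gives
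\[
\P_{\tth}(E)\le\P_{\tth}(M_n\ge N/2)\le C\exp(-N^{2\kappa}).
\]
The two bounds are incompatible for large $N$. \qed

\end{document}
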